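# On the Decidability of Robust Safety for Max-Plus Linear Systems with Interval Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies infinite-horizon safety control of max-plus linear systems whose matrix entries and additive disturbances vary independently, at every step, in finite intervals. The safe set and the input set are tropical polyhedra, all data are rational, and the controller observes the state. The iteration of backward reachable sets need not terminate, and the maximal robust controlled invariant set need not be a tropical polyhedron. We prove that this set is nevertheless the union of the robust controlled invariant tropical polyhedra it contains. Hence it is decidable whether a given polyhedron of initial states can be kept safe forever, and a static min-max feedback can be computed whenever any causal controller succeeds. On every bounded box, the iteration becomes exact after a computable number of steps. No actuation or irreducibility condition is needed, and the safe set may be unbounded. An example shows that the union property fails for correlated parameters. We give no complexity bound.

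## I. Introduction

Max-plus linear systems (MPLSs) describe event times in networks governed by synchronization and delay [1]. In a production line or a railway, the delays are usually known only up to intervals, while the timing constraints must hold in every cycle. The basic control question is therefore which initial states can be kept safe forever, whatever the delays turn out to be.

Earlier work follows two lines. The first computes reachable sets over finitely many steps. Cândido et al. [2] treat interval parameters with difference-bound matrices. Li, Li and Yin [3] use tropical polyhedra for systems without uncertainty. Li and Yin [4] show that the one-step robust backward operator preserves tropical polyhedra under additive disturbances, and they leave uncertain system parameters for future work. Dynamic controllability of temporal networks [5] is a related question about finitely many events.

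The second line treats the infinite horizon without uncertainty. Katz [6] introduced the fixed-point iteration for controlled invariant semimodules and showed that it may not terminate. He proved termination under a finite-volume condition and asked whether the limit is always invariant. Zorzenon and Raisch [7] solved the fully actuated case with precedence constraints, and they list the general case as open. One-counter energy games, which are decidable [8], are a natural counterpart of this setting. An adversary who changes the delays turns the counter into a stack, however, and pushdown energy games are undecidable in general [8].

In this paper, we solve the infinite-horizon problem for a given polyhedron of initial states, assuming independent finite intervals and rational data. We show that **every state that can be kept safe lies in a robust controlled invariant tropical polyhedron**. The one-step test of polyhedral invariance is thus a complete proof method for safety. In particular, Katz's question has a positive answer for finitely generated specifications with rational data.

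Our approach lets the controller keep all event times under a cap, which it lowers as far as one chosen event permits. We show that under this strategy the events of largest growth rate are only ever needed at a bounded distance above the others. They can then be removed, and we conclude by induction on the dimension. Several ingredients are borrowed. The reduction of a universal quantifier to finitely many disturbances follows [4], and the link between tropical inequalities and games is from [9]. We also use sub-eigenvectors of monotone homogeneous maps [10], the minimal credit of energy games [11], and a compression of gaps in the spirit of timed-automaton regions [12].

## II. Preliminary

### A. The Max-Plus Algebra

Let $\mathbb R_{\max}=\mathbb R\cup\{\varepsilon\}$, where $\varepsilon=-\infty$, $\oplus=\max$ and $\otimes=+$. We use the metric $|e^a-e^b|$, so closed sets that are bounded above are compact. We write $\wedge$ for the minimum. A scalar in a vector expression stands for the constant vector.

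The support $\operatorname{supp}x$ is the set of coordinates where $x$ differs from $\varepsilon$. A vector is *finite* if it has full support, and *integer* if its entries lie in $\mathbb Z\cup\{\varepsilon\}$. Every vector satisfies
$$x=\bigoplus_{0\le\theta<1}\big(\lfloor x+\theta\rfloor-\theta\big),\tag{1}$$
and finitely many $\theta$ suffice.

### B. Tropical Cones and Polyhedra

A *tropical cone* is the solution set of finitely many inequalities
$$\xi_h\le\max_l\,(\xi_l+c_l).\tag{2}$$
It is *integer* if all $c_l$ are integers, in which case it is stable under $x\mapsto\lfloor x+\theta\rfloor$. Let $\operatorname{Span}X$ be the set of finite max-plus combinations of elements of $X$.

Tropical cones are exactly the spans of finite sets. The conversion between the two forms is effective and preserves integrality [13], [14]. Hence integer cones are effectively closed under intersection, and under images and preimages by integer max-plus linear maps. A *tropical polyhedron* is a set $\{x\mid(0,x)\in\mathcal C\}$ with $\mathcal C$ a tropical cone.

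### C. Finiteness Principles

We use Ramsey's theorem, and Dickson's lemma in the following form. In an infinite sequence of integer vectors bounded above, some vector is below or equal to an earlier one.

**Lemma 1.** *Let $\mathcal Y$ be a set of integer vectors bounded above. There is a finite subset $F$ of its closure such that every $y\in\mathcal Y$ agrees with some $g\in F$ on $\operatorname{supp}g$. In particular $g\le y$. Members of $F$ with full support belong to $\mathcal Y$.*

*Proof.* The closure is compact, and the sets $\{y\mid y=g\text{ on }\operatorname{supp}g\}$ are open in it. ∎

## III. Problem Formulation

We consider the MPLS
$$x_k=A_k\otimes x_{k-1}\oplus B_k\otimes u_k\oplus C\otimes w_k,\qquad u_k\in\mathcal U,\tag{3}$$
with a safe set $\mathcal S\subseteq\mathbb R_{\max}^n$. The input $u_k$ is chosen knowing $x_{k-1}$, but not $A_k,B_k,w_k$. We assume the following throughout.

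- Each entry of $A_k,B_k,w_k$ is either always $\varepsilon$, or ranges over a closed interval with finite endpoints. The values are chosen independently across entries and steps.
- The matrix $C$ is fixed, and $\mathcal U,\mathcal S$ are tropical polyhedra.
- All finite data are rational. After scaling, we take them to be integers.

Let $\Upsilon(E)$ be the set of states from which some $u\in\mathcal U$ puts all possible successors in $E$. A set $E$ is *robust controlled invariant* (RCI) if $E\subseteq\mathcal S\cap\Upsilon(E)$. Let $\mathcal S^*$ be the largest RCI set, and put
$$\mathcal S_0=\mathbb R_{\max}^n,\qquad \mathcal S_{N+1}=\mathcal S\cap\Upsilon(\mathcal S_N).$$
Every state that some causal controller keeps safe lies in all the sets $\mathcal S_N$.

**Problem 1 (Robust Safety).** Given a tropical polyhedron $\mathcal X_0$ with rational data, decide whether $\mathcal X_0\subseteq\mathcal S^*$. If so, construct a safe feedback.

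**Theorem 1.** *Under the assumptions above, the following hold.*

1. *$\mathcal S^*=\bigcap_N\mathcal S_N$, and every point of $\mathcal S^*$ lies in an RCI tropical polyhedron.*
2. *Problem 1 is decidable. If the answer is yes, one can compute an RCI tropical polyhedron containing $\mathcal X_0$, and a static feedback that keeps it invariant. The feedback uses only minima, maxima, constants and additions of constants.*
3. *For every integer $L\ge0$, one can compute $N$ and an RCI tropical polyhedron $\mathcal P$ such that $\mathcal P$, $\mathcal S^*$ and $\mathcal S_N$ coincide on $[-L,L]^n$.*

For the induction, we pass to a class of games that is closed under removing coordinates.

**Definition 1 (Delay Game).** A delay game consists of finite sets $Q_t$, integer cones $R_t\subseteq\mathbb R_{\max}^{Q_t}\times\mathbb R_{\max}^{Q_{t+1}}$ and vectors $\delta_t\in\mathbb N^{Q_t}$, all periodic in $t\in\mathbb Z$. In state $x$, the controller picks a *move* $v$ with $(x,v)\in R_t$. The environment then picks the next state in $\operatorname{Box}(v)=[v,v+\delta_{t+1}]$.

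The *width* is $\omega=\max_t|Q_t|$. The game is *proper* if $\max v\le\max x+\text{const}$ on every $R_t$.

We omit time indices when they are clear. Let $\Delta$ be the largest entry of the $\delta_t$, and let $W\ge\Delta$ bound the absolute values of the constants in the inequalities (2) defining the $R_t$. Write $v^{(i)}$ for $v$ with its $i$-th entry increased by $\delta_i$.

A set $X$ *covers* $(y,i)$ if $x+\lambda\le y$, with equality at $i$, for some $x\in X$ and real $\lambda$. It *absorbs* $v$ if it covers $(v^{(i)},i)$ for every $i\in\operatorname{supp}v$.

**Lemma 2.** *$X$ absorbs $v$ if and only if $\operatorname{Box}(v)\subseteq\operatorname{Span}X$. The vectors absorbed by $X$ are closed under max-plus combinations.*

*Proof.* Let $x\in\operatorname{Box}(v)$, and let $g\le v^{(i)}$ with equality at $i$. Then $g+x_i-v_i-\delta_i\le x$, with equality at $i$. Taking the maximum over $i$ gives $x$. Conversely, if $v^{(i)}\in\operatorname{Span}X$, some term of the combination attains its $i$-th entry. The last assertion holds because each entry of a maximum is attained by one of its terms. ∎

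A family $(X_t)$ is *invariant* if every $x\in X_t$ has a move absorbed by $X_{t+1}$. Its span is then invariant too. A *certificate* is a periodic invariant family of finite sets of integer vectors. A vector is *certified* if it lies in the span of a certificate. Finite unions of certificates are certificates.

Let $Z^0_t=\mathbb R_{\max}^{Q_t}$, and let $Z^{N+1}_t$ be the set of states having a move absorbed by $Z^N_{t+1}$. These are integer cones. Elements of $Z=\bigcap_NZ^N$ are called *safe*. The set $Z$ is closed and contains every invariant family.

**Theorem 2.** *In a delay game that is proper or has period one, every safe vector is certified.*

Sections IV–VI prove Theorem 2 for proper games. Section VII treats the remaining case and derives Theorem 1.

## IV. The Greatest Safe Move

We argue by induction on the width, the case $\omega=0$ being trivial. By (1), it suffices to certify integer vectors.

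### A. Simplification Step

In a proper game, $Z$ is invariant by compactness. Let $P(y)$ be the greatest safe vector below $y$. Let $G(y)$ be the greatest vector that is absorbed by $Z$ and is a move from some $x\le y$. Both exist, since the sets concerned are compact and closed under $\oplus$.

These maps are monotone. They commute with adding scalars, with decreasing limits, and with $\lfloor\cdot\rfloor$; the last property follows from the stability of integer cones under rounding. Moreover,
$$(P(y),G(y))\in R,\qquad G\circ P=P\circ G=G.$$
The support of $G(y)$ depends only on that of $y$. We write $G^\tau$ for the composition over $\tau$ consecutive times.

To *unfold* a safe integer vector $x$ is to replace it by the vectors $G(x)^{(i)}$. If these are certified, then so is $x$.

**Lemma 3.** *We may assume that $G$ maps finite vectors to finite vectors and that all $Q_t$ are nonempty. Then a safe integer vector is certified if none of its iterates under $G$ is finite.*

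*Proof.* The supports of $G^\tau(x)$ eventually follow a periodic sequence $(\Sigma_t)$. Finitely many unfoldings replace $x$ by finitely many safe vectors with these supports. Restrict the game to $(\Sigma_t)$ by setting all other coordinates to $\varepsilon$. These vectors remain safe, $G$ now preserves finiteness, and certificates of the restricted game are certificates of the original game. If one $\Sigma_t$ is empty, then all are, and there is nothing to prove.

For the second assertion, apply the same restriction. Now every $\Sigma_t$ is a proper subset of $Q_t$, so the width decreases. ∎

### B. Exact Growth Rates

Let $H:\mathbb R^Q\to\mathbb R^Q$ be monotone and commute with adding scalars and with $\lfloor\cdot\rfloor$. Call $\sigma$ an *upper rate* on $\mathcal Y\subseteq\mathbb Z^Q$ if every $y\in\mathcal Y$ is within a uniformly bounded distance of some $\varphi$ with $H(\varphi)\le\varphi+\sigma$.

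**Lemma 4.** *If every $\sigma'>\sigma$ is an upper rate on $\mathcal Y$, then so is $\sigma$.*

*Proof.* Otherwise, take $y^m\in\mathcal Y$ with no suitable $\varphi$ within distance $m$. For each $d\in\mathbb Z^Q$, the integer vectors $H(y^m+d)-y^m$ are bounded above. Pass to a subsequence along which they converge for every such $d$. By (1),
$$H(x)=\max_\theta\big(H(\lfloor x+\theta\rfloor)-\theta\big).\tag{4}$$
So the limit $\hat H(d)\in\mathbb R_{\max}^Q$ exists for all real $d$ and satisfies (4). Its finite entries are attained for large $m$.

For $\eta>0$, the hypothesis gives a finite $d$ with $\hat H(d)\le d+\sigma+\eta$. Let $d^\eta$ be the least such $d\ge0$. Then
$$d^\eta=0\oplus\big(\hat H(d^\eta)-\sigma-\eta\big).$$
If $d^\eta$ stays bounded as $\eta\downarrow0$, its limit $d$ satisfies $\hat H(d)\le d+\sigma$. Then $y^m+d$ is suitable for large $m$, a contradiction.

Otherwise, along some sequence, $c^\eta=d^\eta-\max d^\eta$ converges to a vector with nonempty support $I$. For small $\eta$ we have $\hat H(c^\eta)=c^\eta+\sigma+\eta$ on $I$. Let $\hat H_I$ be the map on the coordinates in $I$ obtained by letting all other arguments decrease to $\varepsilon$.

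Only finitely many vectors $\lfloor c^\eta+\theta\rfloor|_I$ occur, and a decreasing integer sequence with a finite limit is eventually constant. Hence (4) gives
$$\hat H_I(c^\eta|_I)=c^\eta|_I+\sigma+\eta$$
for all small $\eta$ in the sequence. But a monotone map commuting with scalars cannot have finite eigenvectors for two different eigenvalues. ∎

When the period is $p$, a *supersolution* is a $p$-periodic sequence of finite vectors with $G(\varphi_t)\le\varphi_{t+1}$. Given sets $J_t\subseteq Q_t$, write $y^\circ$ for the part of $y$ outside $J_t$, and put $\operatorname{top}(y)=\max y^\circ$.

**Lemma 5.** *After enlarging the period and translating the coordinates, there are periodic integer vectors $z_t\le0$, with nonempty supports $J_t$, such that:*

1. *$G(0)\le0$ and $G(z_t)=z_{t+1}$;*
2. *$\operatorname{top}(G^\tau(0))\to-\infty$ from every starting time;*
3. *$\operatorname{top}(G(y))\le\operatorname{top}(y)$ for every $y$.*

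*Proof.* Let $H=G^p$. By Lemma 4 with $\mathcal Y=\{0\}$, there is a least $\chi$ such that $H(a)\le a+\chi$ for some finite $a$. The sequence $H^k(a)-k\chi$ decreases to a vector $z$ with $H(z)=z+\chi$.

This vector is not $\varepsilon$. Otherwise $H^K(a)\le a+K\chi-1$ for some $K$, and $\min_{k<K}\big(H^k(a)-k(\chi-1/K)\big)$ contradicts the minimality of $\chi$.

The vectors $H^k(\lfloor z\rfloor)=\lfloor z+k\chi\rfloor$ take finitely many values up to scalars, so $\chi$ is rational. Enlarge $p$ to make $\chi$ an integer, and replace $a$ by $\lfloor a\rfloor$. Subtract $G^r(a)+k\chi$ from the state at time $kp+r$, for $0\le r<p$. The game remains periodic, and now $G(0)\le0$. The orbit of $0$ decreases from one period to the next, and we call its periodic limit $z_t$. This gives 1) and 2).

For an integer $D>0$, let $b^D$ be the least supersolution above $0\oplus(z+D)$. It is integer and at most $D$, and minimality gives $b^D_{t+1}=G(b^D_t)\oplus0$. Let $\bar J\supseteq J$ be the set of coordinates where $b^D\to\infty$. Outside $\bar J$, the sequence $b^D$ equals a fixed $b$ for large $D$. We claim that $\bar J=J$.

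Fix $D$ so large that all entries of $b^D$ on $\bar J$ are positive and exceed all entries outside $\bar J$ by more than $W$. Put
$$E_t=\{x\in Z_t\mid x\ge P(b^D_t),\ x\le b\text{ outside }\bar J\}.$$
For $x\in E_t$, both $x$ and $v=G(x)$ are at least $b^D$ on $\bar J$ and at most $b$ outside. Because of this gap, $(x|_{\bar J},v|_{\bar J})\in R$, where the other entries are set to $\varepsilon$. For $i\in\bar J$, the vector $v^{(i)}\oplus P(b^D_{t+1})$ lies in $E_{t+1}$ and agrees with $v^{(i)}$ on $\bar J$.

So the restrictions of the sets $E_t$ to $\bar J$ form an invariant family. Taking $x=P(b^D_t)$ gives $G(b^D_t|_{\bar J})\ge b^D_{t+1}|_{\bar J}$. The orbit of $0$ therefore stays bounded on $\bar J$, which proves the claim.

Finally, subtract $b^D$ from the coordinates and define $z$ again as the limit of the orbit of $0$. Its support is unchanged, and 1) and 2) persist. If $\operatorname{top}(y)\le0$, then $y\le b^{D'}-b^D$ for large $D'$, so $\operatorname{top}(G(y))\le0$. This gives 3). ∎

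An inequality of $R$ is *$J$-free* if it involves no coordinate in $J$. Since $(z_t,z_{t+1})\in R_t$, there is a constant $D_z\ge0$ with the following lifting property.

**(L)** *Let $c,v\le h$ be supported outside $J$ and satisfy the $J$-free inequalities. Then $\big(c\oplus(z_t+D),\,v\oplus(z_{t+1}+D)\big)\in R_t$ for all $D\ge h+D_z$.*

Indeed, an inequality whose left side is in $J$ holds because of $z$. Any other inequality involving $J$ has a large term on its right side.

### C. Bounded Increments

**Lemma 6.** *There are $N_0$, $K_0$ and a multiple $p$ of the period such that $G^{N_0+p}(y)\le G^{N_0}(y)+K_0$ for every finite $y$.*

*Proof.* Let $p_0$ be the period, $N_0=(2^{\omega^2}+2)p_0$ and $y_s=G^s(y)$. Consider game trees of depth at most $N_0$ in which a move $v$ has the children $v$ and $v^{(i)}$. Such a tree is a solution of a system (2) with constants bounded by $W$. Its number of unknowns is at most some $m$ independent of $y$.

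Among the times $p_0,2p_0,\dots,N_0-p_0$, two times $s<s'$ give the same set
$$\{(j,l)\mid y_{N_0,j}\le y_{s,l}+mW\}.$$
Build the tree of depth $N_0-s'$ from $y_{s'}$, using the moves $G(x)$. Its last moves lie between $y_{N_0}$ and $y_{N_0}+N_0\Delta$.

Sort all values in the tree, and split them into groups at gaps larger than $W$. Keep every group that contains an entry of a last move. Replace the groups below all kept groups by $\varepsilon$. Going upward, lower each remaining group until its gap to the preceding group is $W$.

Every inequality (2) still holds, since its left side was dominated by a term in the same or a higher group. The last moves are unchanged, so every move in the new tree is absorbed by $Z$.

Each new root entry $l$ is either $\varepsilon$ or at most $y_{N_0,j}+N_0\Delta+mW$, for some $j$ with $y_{N_0,j}\le y_{s',l}+mW$. By the choice of $s$, the new root is below $y_s+K$, where $K=N_0\Delta+2mW$. Following the undelayed branch gives $y_{N_0}\le y_{N_0-r}+K$ with $r=s'-s$. This inequality propagates forward under $G$. Take $p=N_0!$ and $K_0=pK$. ∎

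## V. Analysis of Capped Plays

### A. Definition and Basic Properties

Fix the safe integer vector to be certified. We choose a $p$-periodic family $\Gamma_0$ of finite sets of safe integer vectors with three properties.

- It contains the given vector and all $z_t^{(i)}$.
- It covers $(x,i)$ whenever $x$ is safe and integer and $x_i=\max x$ is finite.
- Every member either has a move absorbed by $\Gamma_0$, or is a *start vector*, meaning a finite vector at a time divisible by $p$.

The second property is obtained from Lemma 1. For the third, we either add a certificate given by Lemma 3, or unfold until we reach start vectors.

Divide time into *blocks* of length $(\omega p+1)(N_0+1)$.

**Definition 2 (Capped Play).** A play begins with a start vector $y_0$ and the *cap* $D_0=\max y_0$. At time $t\ge1$, one chooses a *head* $i_t\in Q_t$ such that
$$\hat y_t:=G(y_{t-1})^{(i_t)}\le D_{t-1}.$$
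Such a head is *legal*. The time $t$ is *tight* if no earlier time in its block has the same head and the same residue modulo $p$.

At a tight time, $D_t$ is the least integer $D$ for which $P(\hat y_t\wedge D)$ agrees with $\hat y_t$ at $i_t$. At other times, $D_t=D_{t-1}$. In both cases $y_t=\hat y_t\wedge D_t$. We call $y_t$, together with its history, a *node*.

Caps never increase, and $P(y_t)$ agrees with $y_t$ at the head. An illegal head is a maximal entry of the safe vector $\hat y_t$, so it is covered by $\Gamma_0$. The *partner* of $t$ is the first time in its block with the same head and residue. It is tight.

**Lemma 7.** *There are constants $K_1,K_2$ such that every play satisfies the following.*

1. *$y_t\ge z_t+D_t-K_1$.*
2. *$G^p(y_t)\le y_t+K_2$ and $y_{t+p}\le y_t+K_2$. Also $y_t\le y_s+K_2$ if $s$ is the partner of $t$.*
3. *Let $s<t$ have the same residue and the same head $i$, with $s$ tight. If $\lambda=y_{t,i}-y_{s,i}>0$, then some entry of $y_t-y_s$ exceeds $\lambda$.*

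*Proof.* Part 1) follows by induction from $G(z_t)=z_{t+1}$ and $z\le0$.

For 2), an inequality $G^p(y)\le y+K$ with $K\ge0$ is preserved by $G$. It is also preserved by capping, since $G(0)\le0$. A delay increases $K$ by at most $\Delta$. Every block has at most $\omega p$ tight times, so it contains $N_0$ consecutive times without capping. After these, Lemma 6 resets $K$ to a fixed constant. This proves the first bound. The other two follow after enlarging $K_2$.

If 3) fails, then $P(y_t)-\lambda$ is safe, lies below $y_s$, and agrees with it at $i$. It is also at most $D_t-\lambda<D_s$, which contradicts the minimality of $D_s$. ∎

Let $V_q$ be the supremum of $\max(y_{t+qp}-y_t)$ over all plays and all $t$. This sequence is subadditive and at most $qK_2$. Put
$$\sigma^*=\lim_q V_q/q=\inf_q V_q/q,\qquad\sigma=\max(\sigma^*,0).$$

**Lemma 8.** *There is $K_3$ such that every node $y$ admits $\varphi$ with $y\le\varphi\le y+K_3$ and $G^p(\varphi)\le\varphi+\sigma$.*

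*Proof.* Given $\sigma'>\sigma$, choose $K$ with $V_K\le K\sigma'$. For $t\ge Kp$, put
$$\varphi=\min_{0\le q<K}\,(y_{t-qp}+q\sigma').$$
This vector is within a bounded distance of $y_t$. For $1\le q\le K$ we have $\varphi\le(y_{t-qp}\wedge D_t)+q\sigma'$. Since caps do not increase and $G(0)\le0$, we also have
$$G^p(y_{t-qp}\wedge D_t)\le y_{t-(q-1)p}.$$
Therefore $G^p(\varphi)\le\varphi+\sigma'$. There are only finitely many nodes with $t<Kp$, and for these we use $\varphi=0$. Now apply Lemma 4 at each residue. ∎

### B. No Coordinate Rises at a Positive Rate

For the rest of this section, a *coordinate* is a pair $\alpha=(r,j)$ with $0\le r<p$ and $j\in Q_r$. The head at time $t$ is identified with $(t\bmod p,i_t)$. We write $Y_k=(y_{kp},\dots,y_{kp+p-1})$.

**Proposition 1.** *$\sigma^*\le0$.*

*Proof.* Suppose that $\sigma=\sigma^*>0$. The *gain* of $\alpha$ from $k$ to $k'\ge k$ is $Y_{k',\alpha}-Y_{k,\alpha}-\sigma(k'-k)$.

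*Step 1: a long fast run.* There is a sequence of finite plays, with parameters $k_0,T,\alpha_0$ and $\gamma\ge1$, such that:

- the gain of $\alpha_0$ from $k_0$ to $k_0+T$ is nonnegative;
- all gains in the play are at most $\gamma$;
- $T/\gamma\to\infty$.

If gains are uniformly bounded, this follows from $V_T\ge\sigma T$. Otherwise, take plays whose maximal gain $\gamma$ tends to infinity, and windows attaining it. Then $\gamma\le V_T-\sigma T=o(T)$.

Put $X_k=Y_k-Y_{k_0}-\sigma(k-k_0)$. Then $X_k\ge-\gamma$ for $k\le k_0$. Within the window, $X_k\le\gamma$ and $X_{k,\alpha_0}\ge-\gamma$.

Call $\alpha$ *lost at $k$* if $X_{l,\alpha}<-4\gamma$ for some $l\in[k_0,k]$. In that case $X_{k,\alpha}\le-3\gamma$. The second half of the window contains an interval, of length proportional to $T$, on which the set $I$ of coordinates not lost is constant. We have $\alpha_0\in I$.

On this interval, $\Phi(k)=\sum_{\alpha\in I}X_{k,\alpha}$ varies by $O(\gamma)$. Hence the interval contains a segment $[k_1,k_1+\lfloor\sqrt{T/\gamma}\rfloor]$ on which
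$$\Phi(k)\ge\Phi(k_1)-1.\tag{5}$$
Otherwise, repeated unit drops would lower $\Phi$ by an amount of order $\sqrt{T\gamma}$.

*Step 2: the run contains a cycle without delays on $I$.* Measure time from $k_1p$ and pass to a subsequence. We may assume that $I$, the positions of the blocks and each head are eventually constant. We may also assume that each increment $y_\tau-y_{\tau-p}$ converges, with entries in $\mathbb Z\cup\{\varepsilon\}$.

Call a coordinate *falling* if infinitely many of its limit increments equal $\varepsilon$. By (5) and Lemma 7(2), no limit increment on $I$ equals $\varepsilon$. Fix a multiple $t_1$ of $p$ so large that, for $\tau\ge t_1$, all limit increments of non-falling coordinates are finite.

Take $\varphi$ from Lemma 8 at time $t_1$, and set $\varphi_{t_1+qp+r}=G^r(\varphi)+q\sigma$. Then $G(\varphi_\tau)\le\varphi_{\tau+1}$. Along a further subsequence, define
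$$d_\tau=\lim\,(y_\tau-\varphi_\tau),\qquad\rho_\tau=0\oplus\max_{t_1\le s\le\tau}\max d_s.$$
Lemma 7(2) gives $\varphi_{t_1+r}\le y_{t_1+r-p}+\text{const}$ for $0\le r<p$. So $d$ is finite on non-falling coordinates, and it is eventually $\varepsilon$ on falling ones. Since only the head is delayed, $\rho$ can increase at $\tau$ only if $d_{\tau,i_\tau}=\rho_\tau$. We claim that
$$d_{\tau,i_\tau}-\rho_\tau\to-\infty.\tag{6}$$

Suppose not. Passing to partners, we obtain infinitely many tight times $s$, with the same residue and head $i$, at which $d_{s,i}-\rho_s$ is bounded below. This head is not falling. Its level relative to the first such time tends to infinity, because $\sigma>0$.

On non-falling coordinates, the vectors $d_s-d_{s,i}$ are bounded above and differ from one another by integers. Thin out the times so that the head level strictly increases, and so that every falling coordinate has a limit increment $\varepsilon$ between consecutive times. Dickson's lemma then gives $s<s'$ with
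$$y_{s'}-y_{s',i}\le y_s-y_{s,i}$$
in all sufficiently late plays of the sequence. This contradicts Lemma 7(3) and proves (6).

By (6), $\rho$ is eventually constant, so $d$ is bounded above. By (5), $d$ is then bounded on $I$. Applying (6) again shows that only finitely many heads belong to $I$.

The limits of $(Y_{k_1+q}-Y_{k_1})|_I-\lfloor\sigma q\rfloor$ take finitely many values. There are arbitrarily large $q<q'$ giving the same value, with the fractional part of $\sigma q'$ at most that of $\sigma q$. This is clear for rational $\sigma$. For irrational $\sigma$, the fractional parts are dense, so they cannot split into finitely many increasing sequences.

Thus every sufficiently late play has $k<k'$ in the segment of Step 1 such that
$$X_{k'}\ge X_k\text{ on }I,\quad\text{and no head in periods }k,\dots,k'\text{ lies in }I.\tag{7}$$

*Step 3: the cycle could have run from the start.* Fix such a play and put $\pi(l)=k+(l\bmod(k'-k))$. We show by induction that
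$$X_l\ge X_{\pi(l)}+2\gamma\qquad(0\le l\le k_0).\tag{8}$$
Outside $I$, we have $X_l\ge-\gamma\ge X_\kappa+2\gamma$ for every $\kappa\in[k,k']$. For $l=0$, we have $X_0-X_k=Y_0-Y_k+\sigma k$. There are finitely many possible $Y_0$, and $Y_k\le D_0$, so this is at least $2\gamma$ when $T/\gamma$ is large.

Suppose that (8) holds for some $l<k_0$, and put $\kappa=\pi(l)$. Then $Y_l\ge Y_\kappa-g$, where $g=\sigma(\kappa-l)-2\gamma\ge0$. We claim that $Y_{l+1}\ge Y_{\kappa+1}-g$, and we already know this outside $I$.

On $I$, go through the $p$ steps in order. The earlier trajectory satisfies $y_{\tau+1}\ge G(y_\tau)\wedge D_{\tau+1}$. The later trajectory has no delay on $I$, and its caps are no higher. Monotonicity of $G$ and $g\ge0$ therefore give the claim. If $\kappa+1=k'$, we use (7) to return to $k$. This proves (8).

At $l=k_0$ and coordinate $\alpha_0$, (8) reads $0\ge X_{\pi(k_0),\alpha_0}+2\gamma\ge\gamma$, a contradiction. ∎

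Consequently $\sigma=0$. For a node $y$ at time $t$, let $\varphi(y)$ be the least supersolution whose value at $t$ is at least $y$. Lemma 8 gives
$$y\le\varphi(y)_t\le y+K_3.\tag{9}$$

### C. Credits Are Bounded

A node $y$ with head $i$ is a *top node* if $i\notin J$ and $y_i=\operatorname{top}(y)$. Its *credit* is the least integer $D\ge0$ such that $P(y\wedge(y_i+D))$ agrees with $y$ at $i$. The credit measures how far above the head the coordinates in $J$ are needed.

**Proposition 2.** *The credits of top nodes are bounded.*

*Proof.* Suppose not. For a top node $y$ and a coordinate $\alpha$ outside $J$, call $\operatorname{top}(y)-\varphi(y)_\alpha$ the *depth* of $\alpha$. Let $\kappa$ be the largest integer for which there are $K,D^*\ge0$ such that every top node of credit greater than $D^*$ has at least $\kappa$ coordinates of depth at most $K$. Fix such $K$ and $D^*$.

By maximality, for every large $m$ there is a top node $y^m$ of credit greater than $m$ with exactly $\kappa$ coordinates of depth at most $K$, the others having depth greater than $m$. Along a subsequence, the residue, the head and this set $\mathcal N$ of $\kappa$ coordinates are fixed. We measure levels so that $\operatorname{top}(y^m)=0$.

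Continue the play from $y^m$ in all possible ways using heads in $\mathcal N$. Discard any top node of credit at most $D^*$, together with its descendants. Call the remaining nodes, including $y^m$, *explored*. Let $\rho_t\ge0$ be the highest level of a head from $y^m$ up to time $t$. By induction,
$$\operatorname{top}(y_t)\le\rho_t,\qquad y_t\le\varphi(y^m)_t+K+\rho_t.\tag{10}$$

An explored node $y_t$ at which $\rho$ increases is a top node of credit greater than $D^*$. For $m>2K$, (10) shows that its coordinates outside $\mathcal N\cup J$ have depth greater than $K$. So all coordinates in $\mathcal N$ have depth at most $K$. The induction giving (10) can thus be restarted at $t$. With (9), it yields
$$y_{t'}\le y_t+K_3+K+\rho_{t'}-\rho_t\tag{11}$$
for later explored nodes with $t'\equiv t\pmod p$.

We claim that $\rho$ has a bound $\bar\rho$ independent of $m$. Otherwise, since $\rho$ increases by at most $\Delta$ per step, we can choose arbitrarily many times $t_1<t_2<\cdots$ at which it increases. We may take them in distinct blocks after that of $y^m$, with the same residue and head $i$, and with successive values of $\rho$ differing by more than $K_2$.

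Their partners $s_l$ satisfy $\rho_{t_l}-K_2\le y_{s_l,i}\le\rho_{t_l}$. Put $e_l=y_{s_l}-y_{s_l,i}$. By (11) and Lemma 7(2),
$$e_{l'}\le e_l+2K_2+K_3+K\qquad(l<l').$$
By Lemma 7(3), some entry of $e_{l'}$ exceeds the corresponding entry of $e_l$. Color the pair $(l,l')$ by such an entry. A monochromatic set has bounded size, so Ramsey's theorem bounds the number of chosen times. This proves the claim.

Let $E$ be the family of limits of $P(y)^\circ$ along sequences of explored nodes with a fixed residue and $m\to\infty$. Choose an integer $D\ge\bar\rho+D_z$ with $z+D\ge\bar\rho+\Delta+D^*$ on $J$. We show that
$$Z\cup\{c\oplus(z+D)\mid c\in E\}\tag{12}$$
is invariant.

Given $c=\lim P(y)^\circ$, let $v=\lim G(y)^\circ$ along a subsequence. By (L), $v\oplus(z+D)$ is a move from $c\oplus(z+D)$. Its entries in $J$ are covered by the safe vectors $z^{(i)}$. By (10), every $i\in\operatorname{supp}v$ belongs to $\mathcal N$. For such an $i$, one of the following cases occurs infinitely often.

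- The child with head $i$ is explored. A limit point of its vectors $P(\cdot)^\circ$ lies in $E$, and the corresponding element of (12) covers the entry.
- The child is discarded, or the head is illegal. Then some safe vector below $G(y)^{(i)}$ agrees with it at $i$ and is at most $\bar\rho+\Delta+D^*$. A limit point of these vectors is safe and covers the entry, by the choice of $D$.

So (12) is contained in $Z$. In particular, $c\oplus(z+D)$ is safe for a limit point $c$ of $P(y^m)^\circ$, and it agrees with $y^m$ at the head.

For arbitrarily large $m$ we have $c\le y^m$. The cap of $y^m$ exceeds $m$, so Lemma 7(1) also gives $z+D\le y^m$. The credit of $y^m$ is then at most $D$, a contradiction. ∎

## VI. Construction of the Certificate

### A. Two Finite Families

Call $P(y)$ a *node vector* when $y$ is a node. Call a periodic family of finite sets of integer vectors *admissible* if each member is a node vector or is certified.

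**Lemma 9.**

1. *For every $M$, some admissible family $\Gamma(M)$ covers $(y,i)$ for all nodes $y$ whose head $i$ satisfies $y_i\ge\max y-M$.*
2. *There is an admissible family $\Gamma_1$ such that $\{g^\circ\mid g\in\Gamma_1\}$ covers $(y^\circ,i)$ for all top nodes $y$ with head $i$.*

*Proof.* For 1), fix the residue and the head, and apply Lemma 1 to the vectors $y-y_i$. Let $g$ be one of the resulting vectors. Since $Z$ is closed, $P(g)_i=0$.

If $g$ is finite, then $P(g)$ is a shifted node vector. Otherwise, Lemma 7(2) gives $G^p(g)\le g+K_2$ in the limit. So no iterate of $P(g)$ is finite, and $P(g)$ is certified by Lemma 3.

For 2), let $\bar D$ bound the credits, and apply the same argument to the vectors $(y-y_i)\wedge\bar D$. If $g$ is not finite, then $P(g)$ is again certified. If $g$ is finite, it comes from an actual top node $y'$ with $g^\circ=(y')^\circ-y'_i$, and we use $P(y')$. ∎

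Let $\Gamma_2$ consist of $\Gamma_0$, $\Gamma_1$ and certificates for the certified members of $\Gamma_1$. Every member of $\Gamma_2$ is a node vector or has a move absorbed by $\Gamma_2$.

Let $X$ consist of $\Gamma_2$ and all node vectors. This family is invariant. Indeed, for the move $G(y)$ from $P(y)$, legal heads are covered by child nodes and illegal heads by $\Gamma_0$.

Moreover, the chosen move $v$ from any $x\in X$ satisfies $\operatorname{top}(v)\le\operatorname{top}(x)$. For every $i\notin J$, it also satisfies
$$v_i+\delta_i\le\operatorname{top}(x)\oplus\bigoplus_{g\in\Gamma_2,\ g_i\ne\varepsilon}\ \min_{j\in\operatorname{supp}g^\circ\setminus\{i\}}(v_j+g_i-g_j),\tag{13}$$
where an empty minimum is $+\infty$. This is immediate when $\Gamma_2$ absorbs $v$. For a node vector, a head with $v_i+\delta_i>\operatorname{top}(x)$ is either illegal or produces a top node, and Lemma 9(2) applies in the latter case.

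### B. The Reduced Game

Define a game on the coordinates outside $J$. Its constraints are the $J$-free inequalities, the inequality $\operatorname{top}(v)\le\operatorname{top}(x)$, and (13). By distributivity, these define integer cones.

The reduced game is proper and has smaller width, and $X^\circ$ is invariant in it. By induction, every $x^\circ$ with $x\in X$ is certified in the reduced game.

Choose an integer $D_1\ge D_z$ such that $g-g_i+\Delta\le z+D_1$ on $J$, for all $g\in\Gamma_2$ and $i\in\operatorname{supp}g$. Define the max-plus linear map
$$\Lambda(c)=c\oplus\big(z+\operatorname{top}(c)+D_1\big).$$

**Lemma 10.** *If $\Gamma'$ is a certificate of the reduced game, then every member of $\Lambda(\Gamma')$ has a move absorbed by $\Lambda(\Gamma')\cup\Gamma_2$.*

*Proof.* Let $c\in\Gamma'$ have the move $v$. By (L), $v\oplus(z+\operatorname{top}(c)+D_1)$ is a move from $\Lambda(c)$. Its entries in $J$ are covered by $\Gamma_0$.

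Let $i\in\operatorname{supp}v$. If $v_i+\delta_i\le\operatorname{top}(c)$, then the shifted member of $\Gamma'$ covering $(v^{(i)},i)$ has top at most $\operatorname{top}(c)$. Its lift therefore covers the entry. Otherwise, (13) supplies $g\in\Gamma_2$ that fits outside $J$. It also fits on $J$, by the choice of $D_1$ and because $v_i\le\operatorname{top}(c)$. ∎

### C. Induction Step

It remains to connect the node vectors to the reduced game. By Lemma 5, choose $N\ge1$ such that $\operatorname{top}(G^N(0))\le-K_1-D_1$ from every starting time. Then choose $M$ such that
$$-M\le G^\tau(0)\ \text{ for }0\le\tau\le N,\qquad -M<z-K_1\ \text{ on }J.$$
Let $\Gamma_3$ consist of $\Gamma_2$, $\Gamma(M)$ and certificates for the certified members of $\Gamma(M)$.

For each of the finitely many node vectors $P(y)$ in $\Gamma_3$, fix a play reaching $y$, and let $D$ be its cap. Continue this play for up to $N$ steps in all possible ways, using only heads of level at most $D-M$. By induction, a node $y'$ reached after $\tau$ steps satisfies $y'\le G^\tau(0)+D$. Associate with it the vector
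$$x(y')=P(y')\oplus(z+D-K_1).$$
By Lemma 7(1), $x(y)=P(y)$.

Let $F$ be the family of these vectors with $\tau<N$. Let $\Gamma'$ be a certificate of the reduced game whose span contains $P(y')^\circ$ for all the nodes with $\tau=N$.

**Proposition 3.** *$\Gamma_3\cup F\cup\Lambda(\Gamma')$ is a certificate.*

*Proof.* By Lemma 10 and the construction of $\Gamma_3$, only the members $x(y')$ of $F$ need to be checked. We use the move $v=G(y')\oplus(z+D-K_1)$. Entries attained by the second term are covered by $\Gamma_0$.

Consider an entry $i$ attained by $G(y')$. If the head $i$ is illegal, it is covered by $\Gamma_0$. If it is legal and its level exceeds $D-M$, it is covered by $\Gamma(M)$.

Otherwise $i\notin J$, by the choice of $M$, and the child $y''$ is one of the nodes reached above. Then $x(y'')\le v^{(i)}$, with equality at $i$. If $y''$ is reached in fewer than $N$ steps, then $x(y'')\in F$. If it is reached in $N$ steps, then $\operatorname{top}(y'')\le D-K_1-D_1$, so
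$$\Lambda\big(P(y'')^\circ\big)\le x(y''),$$
with equality at $i$. The left side belongs to $\operatorname{Span}\Lambda(\Gamma')$, which therefore covers the entry. ∎

This certificate contains the given vector. Theorem 2 is proved for proper games.

## VII. Computation for the Original System

### A. Unbounded Moves

We now prove Theorem 2 for games of period one, by induction on $|Q|$.

For $\Sigma\subseteq Q$, let $f_N(\Sigma)$ be the union of the supports of all moves that are absorbed by $Z^N$ and are made from states supported in $\Sigma$. The maps $f_N$ are monotone and decrease with $N$. So they equal a fixed map $f$ for $N\ge N_1$. Put $J=f(\emptyset)$, and let $^\circ$ and $\operatorname{top}$ refer to this set.

The cone of pairs $(x,v)\in R$ with $v$ absorbed by $Z^{N_1}$ is finitely generated. Its generators with $x=\varepsilon$ have $v$ supported in $J$. Hence, on this cone,
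$$\operatorname{top}(v)\le\max x+\text{const}.\tag{14}$$
If $J=\emptyset$, replacing $R$ by this cone gives a proper game with the same safe vectors, and we are done. Suppose that $J\ne\emptyset$.

**Lemma 11.** *There is an integer move $z$ from $\varepsilon$, with support $J$, that is absorbed by a certificate.*

*Proof.* The sets $f^\tau(\emptyset)$ increase and are constant from some $\tau_0\ge1$ on. For $N\ge N_1$, a state in $Z^{N+1}$ with support $\Sigma$ has a move with support $f(\Sigma)$ that is absorbed by $Z^N$. To see this, add to any suitable move sufficiently low copies of moves realizing $f(\Sigma)$.

We can therefore build an integer game tree from $\varepsilon$ of depth $\tau_0+1$, with children $v$ and $v^{(i)}$, in which states and moves of depth $\tau$ have support $f^\tau(\emptyset)$. Let $\ell_\tau$ be its undelayed branch. Choose an integer $\mu$ such that $v-\mu\le\ell_{\tau_0}$ for all moves $v$ of depth $\tau_0+1$. Put $h_\tau=\bigoplus_{1\le s\le\tau}(\ell_s-s\mu)$.

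Consider the vectors $h_\tau\oplus(x-\tau\mu)$, where $x$ is a state of depth $\tau\in[1,\tau_0]$. If $v$ is the move from $x$, such a vector has the move
$$\mu+\big(h_{\tau+1}\oplus(v-(\tau+1)\mu)\big).$$
By the choice of $\mu$, each entry $i$ of the bracket is attained by some $v'-s\mu$, where $v'$ is a move of depth $s\le\min(\tau+1,\tau_0)$. It is covered by $h_s\oplus(v'^{(i)}-s\mu)$. So these vectors form a certificate. Those of depth one absorb $z=\ell_1$. ∎

Let $x$ be safe and integer. Choose integer moves $v^N$ from $x$ that are absorbed by $Z^N$. By (14), the vectors $(v^N)^\circ$ have a limit point $v$. Its box is safe in the smaller game defined by the $J$-free inequalities. By induction, $v$ is absorbed by a certificate $\Gamma'$ of that game, and we may take $\varepsilon\notin\Gamma'$.

Let $z'$ be a move from $z$ that is absorbed by the certificate of Lemma 11. For $c\in\Gamma'$ with move $v_c$, and for integers $D'\gg D\gg0$, use the state and move
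$$c\oplus(z+\operatorname{top}(c)+D),\qquad v_c\oplus(z'+\operatorname{top}(c)+D)\oplus(z+D').$$
This pair lies in $R$. Indeed, an inequality whose left side is attained by a copy of $z$ or $z'$ holds because $(z,z')$ and $(\varepsilon,z)$ lie in $R$. Any other inequality is $J$-free or has a large term in $J$ on its right side.

Entries attained by $z$ or $z'$ are covered by the certificate of Lemma 11. The others are covered by the lifted members of $\Gamma'$, since $D'$ is large. So the lifted vectors are certified. In the same way, $v\oplus(z+D')$ is a move from $x$ that is absorbed by these certified vectors. This completes the proof of Theorem 2. ∎

### B. Proof of Theorem 1

Let $\hat{\mathcal S},\hat{\mathcal U}$ be integer cones whose sections are $\mathcal S,\mathcal U$. We build a game of period one. It has the coordinates $0,1,\dots,n$, and one further coordinate for each entry of $A_k,B_k,w_k$ different from $\varepsilon$. Define a linear map $\Pi$ by
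$$\Pi(\xi)_0=\xi_0,\qquad\Pi(\xi)_i=\xi_i\oplus\bigoplus_j\xi_{A,ij}\oplus\bigoplus_j\xi_{B,ij}\oplus\bigoplus_j(C_{ij}+\xi_{w,j}).$$
Writing $(x_0,x)=\Pi(\xi)$, put $(\xi,v)\in R$ if $(x_0,x)\in\hat{\mathcal S}$ and there is $u$ with $(x_0,u)\in\hat{\mathcal U}$ such that
$$v_0=x_0,\quad v_i=\varepsilon\ \ (1\le i\le n),$$
$$v_{A,ij}=\underline A_{ij}+x_j,\quad v_{B,ij}=\underline B_{ij}+u_j,\quad v_{w,j}=\underline w_j+x_0.$$
Underlines denote lower endpoints. Let $\delta$ consist of the interval lengths, with zeros on the coordinates $0,\dots,n$.

When $x_0=0$, independence of the intervals shows that $\Pi(\operatorname{Box}(v))$ is exactly the set of homogenized successors in (3). Hence, for $\xi_0=0$, we have $\xi\in Z^N$ if and only if $x\in\mathcal S_N$.

We may merge the phases of a certificate into one finite set $\Gamma$. Then
$$\mathcal P_\Gamma=\{x\mid(0,x)\in\operatorname{Span}\Pi(\Gamma)\}$$
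is an RCI tropical polyhedron. We identify $(x_0,x)$ with the game state that is $\varepsilon$ on all further coordinates. Part 1) now follows from Theorem 2.

For a rational vector $\xi$, run two procedures in parallel.

- Compute $Z^1,Z^2,\dots$, and stop if one of them excludes $\xi$.
- Enumerate finite integer sets $\Gamma$ with integer moves, and stop if they form a certificate whose span contains $\xi$.

Rounding shows that integer moves suffice. By Theorem 2, exactly one procedure stops.

For 2), an empty $\mathcal X_0$ is trivial. Otherwise, apply the two procedures to the generators of the closed cone generated by $\{0\}\times\mathcal X_0$. Since $Z$ is closed, they are all safe if and only if $\mathcal X_0\subseteq\mathcal S^*$. In that case, let $\Gamma$ be the union of their certificates, and let $u_g$ be an input realizing the move of $g\in\Gamma$. Omit any $g$ with $\Pi(g)=\varepsilon$. For $x\in\mathcal P_\Gamma$, set
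$$\lambda_g(x)=\min_{j\in\operatorname{supp}\Pi(g)}\big((0,x)_j-\Pi(g)_j\big),\qquad u(x)=\bigoplus_g\big(\lambda_g(x)+u_g\big).$$
We have $(0,x)=\bigoplus_g(\lambda_g(x)+\Pi(g))$. By linearity and Lemma 2, $u(x)\in\mathcal U$, and all successors lie in $\mathcal P_\Gamma$.

For 3), apply the two procedures to all integer points of $[-L,L]^n$. Let $N$ be large enough to exclude all the unsafe ones, and let $\Gamma$ certify all the safe ones. If $x\in\mathcal S_N\cap[-L,L]^n$, then the points $\lfloor x+\theta\rfloor$, $0\le\theta<1$, also lie in this set. They therefore lie in $\mathcal P_\Gamma$, and (1) gives $x\in\mathcal P_\Gamma$. Since $\mathcal P_\Gamma\subseteq\mathcal S^*\subseteq\mathcal S_N$, the three sets coincide on the box. ∎

## VIII. Case Study

Both examples have no input and use $\mathcal S=\{x\in\mathbb R_{\max}^3\mid x_1\le x_2\oplus x_3\}$. We use one observation about (2). If the entries of a vector in a given cone have a sufficiently large gap, then those below the gap can be replaced by $\varepsilon$ without leaving the cone.

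**Example 1 (A non-terminating iteration).** Let $A_k=\operatorname{diag}(a_k,0,2)$ with $a_k\in[0,1]$. Then
$$\mathcal S_N=\{x\mid x_1+k\le x_2\oplus(x_3+2k)\ \text{ for }0\le k<N\}.$$
For $k\ge1$, the point $(0,k-1,-k-1)$ lies in $\mathcal S_k\setminus\mathcal S_{k+1}$, so the iteration never stops. The set $\mathcal S^*$ contains every $(0,k,-k)$ but no $(0,k,\varepsilon)$, so it is not a tropical polyhedron.

Now consider $\mathcal P_L=\mathcal S_L\cap\{x_1\le x_3+L\}$. On this polyhedron the constraints with $k\ge L$ hold automatically, and $x_1-x_3$ decreases along trajectories. Hence $\mathcal P_L$ is invariant. The polyhedron $\mathcal P_{2L}$ coincides with $\mathcal S^*$ on $[-L,L]^3$, as in Theorem 1(3).

**Example 2 (Correlated parameters).** Let $A_k$ range over the tropical segment between $A=\operatorname{diag}(1,2,0)$ and $A'=\operatorname{diag}(1,0,2)$. Every such matrix preserves $2x_1\le x_2+x_3$, which implies safety. So the origin is safe.

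An invariant tropical polyhedron containing the origin contains $A^{\otimes k}\otimes0=(k,2k,0)$ for all $k$. For large $k$, the observation above puts $(\varepsilon,0,k,\varepsilon)$ in its homogenized cone. The polyhedron therefore contains $(\lambda,\lambda+k,0)$ for all $\lambda\ge0$.

Applying $A'$ a total of $k+1$ times gives $(\lambda+k+1,\lambda+k,2k+2)$, which is unsafe for large $\lambda$. Thus no invariant tropical polyhedron contains the origin. Theorem 1(1) fails without independence, even though all uncertain entries are finite and bounded.

## IX. Conclusion

For max-plus linear systems with independent finite parameter intervals and rational polyhedral constraints, we proved that invariant tropical polyhedra certify every safe state. This gives a decision procedure for robust safety from a given polyhedron of initial states, a static feedback, and the exact maximal invariant set on any bounded box.

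The proof gives no bound on the size of a certificate or on the running time. It does not decide whether an unbounded safe set contains any state that can be kept safe. It also does not cover intervals with lower endpoint $\varepsilon$, or the general tropical-polyhedral disturbance sets of [4]. Quantitative bounds on certificates are the natural next step toward a practical algorithm.
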